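\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{No-collision Transportation Maps for Particles of Positive Size\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transportation map has the no-collision property if particles that travel simultaneously along straight lines to their targets never meet. Such maps can be built in $O(n\log n)$ time, but the particles may pass arbitrarily close to each other. Optimal maps for the quadratic cost keep $\delta$-separated particles $\delta/\sqrt2$ apart, but the known worst-case bounds for computing them are at least quadratic in $n$. We show that speed, separation, and low cost can be had together. In every fixed dimension, for point sets with polynomially bounded integer coordinates, we give a deterministic $n^{1+o(1)}$ algorithm whose map keeps the particles $(1-\eps)\delta/\sqrt2$ apart and has cost within a factor $1+\eps$ of the optimum. Analogous results hold for every $p$-Wasserstein cost. They follow from a general theorem: in almost-linear time one can find a map that is \emph{exactly} optimal for a cost whose values and mixed second derivatives are $\eps$-close to those of a given cost. We also prove that the best approximation factor for the $1$-Wasserstein cost among maps with relative separation $\kappa$ is $n^{\Theta(\kappa^2)}$ in the worst case. Finally, under the Orthogonal Vectors Hypothesis, relative separation exactly $1/\sqrt2$ requires essentially quadratic time in slowly growing dimensions where our algorithm remains almost linear.
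\end{abstract}

\section{Introduction}

Let $X,Y\subset\R^d$ consist of $n\ge2$ points each, and let $\mu,\nu$ be the uniform probability measures on them. The maps $T$ with $T\sharp\mu=\nu$ are then the bijections $T:X\to Y$. For $1\le p<\infty$ we write
\[
C_p(T)=\Big(\sum_{x\in X}|x-T(x)|^p\Big)^{1/p},\qquad C_\infty(T)=\max_{x\in X}|x-T(x)|,
\]
and $W_p=\min_T C_p(T)$ for $1\le p\le\infty$. Up to normalization, $W_p$ is the $p$-Wasserstein distance between $\mu$ and $\nu$. Every such map also defines a motion, in which the particle starting at $x$ is at
\[
x_t=(1-t)x+tT(x),\qquad 0\le t\le1.
\]

Nurbekyan, Iannantuono, and Oberman \cite{NIO} call $T$ a \emph{no-collision} map if $x_t\ne x'_t$ whenever $x\ne x'$. With swarm control in mind, they characterized these maps by a half-space-preserving property and constructed them in $O(n\log n)$ time by binary space partitioning (BSP). Their maps were often close to optimal in experiments, and they raised the question of the approximation error of no-collision maps. The construction has since been applied to manifold learning \cite{NN} and developed into a practical transportation solver \cite{BSPOT}.

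The members of a swarm have positive size, so for this application $|x_t-x'_t|$ must be bounded from below. BSP maps give no such bound. If $X=\{(0,0),(1,M)\}$ and $Y=\{(0,M),(1,0)\}$ are split by the first coordinate, then two particles that start and finish more than $M$ apart pass at distance $1$. The effect is not confined to special examples. In a recent simulation with $200{,}000$ particles of positive radius, $62\%$ of the particles collided under BSP-based maps \cite[Section 8]{GC}.

Exact optimality does give a bound. Turpin, Michael, and Kumar \cite{TMK} showed that if $X$ and $Y$ are both $\delta$-separated and $T$ minimizes $C_2$, then $|x_t-x'_t|\ge\delta/\sqrt2$ at all times. This is a form of the Monge--Mather shortening principle \cite[Chapter 8]{Villani}. However, the best worst-case bound that we know for minimizing $C_2$ between arbitrary point sets is $n^{2+o(1)}$, which follows from minimum-cost flow on the complete bipartite graph \cite{CKLPPS,vdB}. Better bounds are available for special inputs such as grids \cite{JP}. The exact solver of \cite{GC} scales almost linearly in experiments, but we know of no such guarantee for it.

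Approximating the cost is cheaper. A factor $1+\eps$ can be achieved in near-linear time for $p=1$ \cite{SA,FL} and in $\tilde O(n^{5/4})$ time for $p=2$ in the plane \cite{LR}; see \cite{ABRW} for additive approximation. But a bound on the total cost does not control individual pairs of particles. On the line, the decreasing map from $\{0,1\}$ to $\{M,M+1\}$ is within a factor $1+M^{-2}$ of $W_2$, and its two particles collide. As far as we know, no subquadratic algorithm has been shown to preserve a fixed fraction of the separation for arbitrary inputs in any dimension $d\ge2$, even if the cost is ignored.

In this paper we give an almost-linear algorithm that matches both the separation and the cost of exact optimal maps, up to factors $1\pm\eps$. Fix $d$, $\eps$, and $1<p<\infty$, and suppose that the coordinates are integers of size $n^{O(1)}$. In Theorem \ref{thm:main} we compute, deterministically and in time $n^{1+o(1)}$, a bijection $T$ such that $C_p(T)\le(1+\eps)W_p$ and
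\begin{equation}\label{eq:intro}
|x_t-x'_t|\ge(1-\eps)\,\kappa_p\,\big((1-t)|x-x'|+t|T(x)-T(x')|\big),\qquad \kappa_p=\sqrt{\min\Big\{\frac1p,\,1-\frac1p\Big\}},
\end{equation}
for all $x,x'\in X$ and $t\in[0,1]$. We call the constant in front of the parenthesis the \emph{margin}. The value $\kappa_p$ is the worst-case margin of the exact minimizers of $C_p$, and no method can guarantee more than $\kappa_2=1/\sqrt2$. Nothing is assumed about the distribution of the points, and the running time remains almost linear for $d=o(\log n/\log\log n)$.

The result rests on a backward error theorem for optimal transportation, Theorem \ref{thm:backward}. For a wide class of costs $c$, we find a map that is the exact minimizer for a cost $c+e$, where $e$ and its mixed derivative $D^2_{xy}e$ are small. The effect of exchanging two targets depends on a cost only through its mixed derivative. Hence our map satisfies almost the same pairwise inequalities as a true optimal map.

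The proof has two steps. First, given a map $T$, we build a penalty $\rho_T$ that vanishes on the graph of $T$ and has a controlled mixed derivative. We also build a network of almost-linear size whose distances reproduce the cost up to a small multiple of $\rho_T$. Second, we add a small multiple of $\rho_T$ to the cost, keep it there for good, and solve a minimum-cost flow problem in the network to get the next map. Each round divides the optimality gap by four, so a logarithmic number of rounds suffices.

Several ingredients have precedents. Sparse problems built around a current approximation are used in the multiscale solvers of Oberman and Ruan \cite{OR} and Schmitzer \cite{Schmitzer}. Our network coarsens the source while it refines the target, as butterfly algorithms for oscillatory integrals do \cite{MB,CDY}. Accumulating penalties centered at successive approximate minimizers is the idea of the Borwein--Preiss variational principle \cite{BP}, and of recursive regularization in convex optimization \cite{AZ}. The flow algorithm of \cite{CKLPPS,vdB} is used as a black box. What we add is a penalty that is large enough to pay for the errors of a sparse network on arbitrary point sets, and smooth enough to preserve the margin.

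We then study the limits of such results. For the total length $C_1$ and the longest path $C_\infty$, we obtain margin $\kappa$ at the price of a factor $n^{O(\kappa^2)}$ in the cost (Corollary \ref{cor:endpoints}). For $C_1$ this price is unavoidable, whatever the running time (Theorem \ref{thm:koch}). Moreover, finding a map with margin exactly $1/\sqrt2$ is as hard as the maximum inner product problem (Theorem \ref{thm:hard}). Our results concern worst-case complexity. The constants are large, and we do not claim that the algorithm is practical in its present form.

Section \ref{sec:main} characterizes maps with a given margin and contains the construction and the main theorems. Section \ref{sec:further} treats the exponents $1$ and $\infty$ and the lower bounds. The Appendix contains the proofs of Theorems \ref{thm:network} and \ref{thm:koch}.

\section{Uniformly half-space-preserving transportation maps}\label{sec:main}

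We begin with a quantitative form of the no-collision property and show that it is stable under suitable perturbations of the cost. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ the maximum norm, and $\|\cdot\|$ the operator norm of a matrix.

\begin{definition}
Let $0<\kappa\le1$. A bijection $T:X\to Y$ has \emph{margin} $\kappa$ if for all $x\ne x'$ in $X$ the vectors $u=x'-x$ and $v=T(x')-T(x)$ satisfy
\begin{equation}\label{eq:margin}
|(1-t)u+tv|\ge\kappa\big((1-t)|u|+t|v|\big),\qquad 0\le t\le1.
\end{equation}
\end{definition}

If $X$ and $Y$ are $\delta$-separated and $T$ has margin $\kappa$, then open balls of diameter $\kappa\delta$ centered at the particles never intersect. The next statement is a uniform version of \cite[Theorem 1]{NIO}.

\begin{proposition}\label{prp:char}
Let $u,v\ne0$ form an angle $\omega\in[0,\pi]$, and let $0<\kappa\le1$. The following are equivalent:

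\noindent 1. inequality \eqref{eq:margin} holds;

\noindent 2. $\cos(\omega/2)\ge\kappa$;

\noindent 3. there is a unit vector $w$ with $u\cdot w\ge\kappa|u|$ and $v\cdot w\ge\kappa|v|$.
\end{proposition}

\begin{proof}
The vector $u/|u|+v/|v|$ has length $2\cos(\omega/2)$. Choosing $t$ with $(1-t)|u|=t|v|$ therefore shows that 1 implies 2. If 2 holds, then 3 holds with $w$ the direction of this vector. If 3 holds, then taking the scalar product of $(1-t)u+tv$ with $w$ gives 1.
\end{proof}

In particular, $T$ has margin $1/\sqrt2$ if and only if it is \emph{monotone}, that is, $(x'-x)\cdot(T(x')-T(x))\ge0$ for all $x,x'$.

For a function $f$ on $\R^d\times\R^d$ we write $f[T]=\sum_{x\in X}f(x,T(x))$. We say that $T$ is \emph{optimal for $f$} if it minimizes $f[\,\cdot\,]$ among bijections $X\to Y$.

\begin{proposition}\label{prp:stable}
Let $p>1$ and $0\le\eps<\lambda_1\le\lambda_2$. Suppose that $\psi\in C^1(\R^d)\cap C^2(\R^d\setminus\{0\})$ satisfies
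\[
\lambda_1|z|^{p-2}I\le D^2\psi(z)\le\lambda_2|z|^{p-2}I,\qquad z\neq0.
\]
Suppose that $e\in C^1(\R^d\times\R^d)$ has a continuous mixed derivative with $\|D^2_{xy}e(x,y)\|\le\eps|x-y|^{p-2}$ for $x\ne y$. Then every map that is optimal for $f(x,y)=\psi(y-x)+e(x,y)$ has margin $\sqrt{(\lambda_1-\eps)/(\lambda_1+\lambda_2)}$.
\end{proposition}

\begin{proof}
Let $T$ be optimal and $x\ne x'$. Put $y=T(x)$, $y'=T(x')$, $u=x'-x$, $v=y'-y$, and $z=z(\alpha,\beta)=y+\beta v-x-\alpha u$. Then
\begin{equation}\label{eq:swap}
\begin{split}
&f(x,y')+f(x',y)-f(x,y)-f(x',y')\\
&\qquad=\int_0^1\!\!\int_0^1u\cdot\big(D^2\psi(z)-D^2_{xy}e(x+\alpha u,y+\beta v)\big)v\,d\alpha\,d\beta .
\end{split}
\end{equation}
This identity holds even if $z$ vanishes somewhere. Indeed, for each $\beta$ the function $\alpha\mapsto\nabla\psi(z)$ is continuous, and it is $C^1$ away from at most one point. Also, $\int_0^1|z|^{p-2}d\alpha$ is bounded uniformly in $\beta$, because $u\ne0$ and $p-2>-1$.

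The left side of \eqref{eq:swap} is nonnegative by optimality. Write $D^2\psi(z)=|z|^{p-2}\big(\frac{\lambda_1+\lambda_2}2I+E\big)$, where $\|E\|\le\frac{\lambda_2-\lambda_1}2$. If $\omega$ is the angle between $u$ and $v$, we obtain
\[
0\le\Big(\frac{\lambda_1+\lambda_2}2\cos\omega+\frac{\lambda_2-\lambda_1}2+\eps\Big)|u||v|\int_0^1\!\!\int_0^1|z|^{p-2}\,d\alpha\,d\beta .
\]
Thus $\cos^2(\omega/2)=(1+\cos\omega)/2\ge(\lambda_1-\eps)/(\lambda_1+\lambda_2)$, and Proposition \ref{prp:char} applies.
\end{proof}

It is therefore enough to solve the transportation problem exactly for \emph{some} admissible perturbation $e$, and we are free to choose $e$ during the computation. We do this for the following class of costs.

\begin{definition}
Let $p,\Lambda\ge1$. A function $c:\R^d\times\R^d\to\R$ is a \emph{cost of type $(p,\Lambda)$} if it vanishes on the diagonal, is $C^2$ off the diagonal, and satisfies
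\[
\Lambda^{-1}|x-y|^p\le c(x,y)\le\Lambda|x-y|^p,\qquad\|D^2_{xy}c(x,y)\|\le\Lambda|x-y|^{p-2},\qquad x\ne y.
\]
\end{definition}

For example, the Hessian of $|z|^p/p$ has eigenvalues $|z|^{p-2}$ and $(p-1)|z|^{p-2}$, so $|x-y|^p/p$ is of type $(p,p)$.

For the rest of this section,
\[
X,Y\subset G=\{0,1,\dots,\Delta-1\}^d,\qquad\Delta=2^L,\quad L\ge1.
\]
The sets $X$ and $Y$ may intersect. Let $P=2^s$ be the least power of two with $P\ge8p\sqrt d$. A \emph{level} is an integer in $[-s,L]$, and $\ell=L+s+1$ is the number of levels. A \emph{cell} is a quadruple $(i,j,a,b)$, where $i,j$ are levels, $a\in2^i\Z^d$, and $b\in2^j\Z^d$. The two levels are independent of each other. We call the cell \emph{remote} if
\[
|a-b|\ge P\,2^{\max\{i,j\}}.
\]
For a remote cell and $q\in\{p-2,p\}$ we have
\begin{equation}\label{eq:compare}
\frac34\le\frac{|x-y|^q}{|a-b|^q}\le\frac43\qquad\text{whenever}\quad|x-a|\le\sqrt d\,2^i,\quad|y-b|\le\sqrt d\,2^j.
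\end{equation}
This is because $|x-y|/|a-b|$ differs from $1$ by at most $2\sqrt d/P\le\frac1{4p}$, while $|q|\le p$ and $(1-\frac1{4p})^p\ge\frac34$.

Next, let $\varphi(t)=1-3t^2+2|t|^3$ for $|t|\le1$ and $\varphi(t)=0$ otherwise, and set
\[
\varphi_{i,a}(x)=\prod_{k=1}^d\varphi\big(2^{-i}(x_k-a_k)\big),\qquad a\in2^i\Z^d.
\]
These functions are $C^1$ and nonnegative. We have $\varphi_{i,a}(a)=1$, and $\varphi_{i,a}(x)>0$ exactly when $|x-a|_\infty<2^i$. Since $\varphi(t)+\varphi(t-1)=1$ on $[0,1]$ and $|\varphi'|\le3/2$,
\begin{equation}\label{eq:unity}
\sum_a\varphi_{i,a}=1,\qquad\sum_a|\nabla\varphi_{i,a}|\le3d\,2^{-i}.
\end{equation}

Given a bijection $T:X\to Y$, we call a cell \emph{empty} if $\varphi_{i,a}(\xi)\,\varphi_{j,b}(T(\xi))=0$ for every $\xi\in X$. The \emph{penalty} of $T$ is
\[
\rho_T=\sum_{i,j=-s}^L\rho_T^{i,j},\qquad
\rho^{i,j}_T(x,y)=\sum_{\substack{a,b:\ (i,j,a,b)\text{ is}\\ \text{remote and empty}}}2^{i+j}|a-b|^{p-2}\,\varphi_{i,a}(x)\,\varphi_{j,b}(y).
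\]

\begin{lemma}\label{lma:penalty}
The function $\rho_T$ is $C^1$, has a continuous mixed derivative, and satisfies:

\noindent 1. $\rho_T[T]=0$;

\noindent 2. $0\le\rho_T(x,y)\le\ell^2|x-y|^p$ for all $x,y\in\R^d$;

\noindent 3. $\|D^2_{xy}\rho_T(x,y)\|\le12d^2\ell^2|x-y|^{p-2}$ for $x\ne y$;

\noindent 4. $\rho_T(x,y)\ge1/(P^3\Delta)$ if $x\in X$, $y\in Y$, and $y\notin\{x,T(x)\}$.
\end{lemma}

\begin{proof}
The sums are locally finite, which gives the regularity. Item 1 follows from the definition of an empty cell. If a remote cell contributes at $(x,y)$, then by \eqref{eq:compare}
\[
2^{i+j}|a-b|^{p-2}\le P^{-2}|a-b|^p\le|x-y|^p.
\]
Together with \eqref{eq:unity}, this gives item 2. In the same way,
\[
\|D^2_{xy}\rho_T^{i,j}(x,y)\|\le\frac43\,2^{i+j}|x-y|^{p-2}\sum_a|\nabla\varphi_{i,a}(x)|\sum_b|\nabla\varphi_{j,b}(y)|\le12d^2|x-y|^{p-2},
\]
which gives item 3.

For item 4, consider the cell $(-s,-s,x,y)$. It is remote because $|x-y|\ge1=P2^{-s}$. It is empty because $(x,y)$ is the only pair of integer points at which $\varphi_{-s,x}\otimes\varphi_{-s,y}$ is nonzero, and $y\ne T(x)$. Its contribution at $(x,y)$ is $P^{-2}|x-y|^{p-2}\ge P^{-2}|x-y|^{-1}\ge1/(P^3\Delta)$.
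\end{proof}

At most $4^d\ell^2n$ cells are not empty, and at most $4^d\ell^2$ cells contribute at any given point. After storing the cells that are not empty in a sorted table, we can therefore evaluate $\rho_T$ at a point with $4^d\ell^2$ lookups.

The following theorem is the main technical step. It represents all $n^2$ values of a cost by a small network, with an error that is an arbitrarily small multiple of the penalty.

\begin{theorem}\label{thm:network}
Let $T:X\to Y$ be a bijection and let $H\ge2$ be a power of two. Let $f:\R^d\times\R^d\to\R$ be $C^1$ off the diagonal, with a continuous mixed derivative there that satisfies $\|D^2_{xy}f(x,y)\|\le2\Lambda|x-y|^{p-2}$. Then there is a directed acyclic graph with real edge lengths, with a source for each $x\in X$ and a sink for each $y\in Y$, whose shortest path distances satisfy
\begin{equation}\label{eq:network}
f(x,y)\le\operatorname{dist}(x,y)\le f(x,y)+\frac{22\Lambda d}{H^2}\,\rho_T(x,y),\qquad x\in X,\ y\in Y.
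\end{equation}
Every path from a source to a sink has $2L+1$ edges. The graph has $n(LPH)^{O(d)}$ edges and can be listed in time $n(LPH)^{O(d)}\log n$. Each edge length is given by an explicit formula involving at most two values of $f$ on $G\times G$ and one power $|a-b|^{p-2}$ with $a,b\in G$.
\end{theorem}

The proof is given in the Appendix. We also use the following result \cite[Theorem 1.1]{vdB}. In a directed graph with $m$ edges, integer demands and capacities bounded by $U$ in absolute value, and integer costs bounded by $C$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$. The flow may be taken integral; see, for instance, \cite{KP}.

To state running times, put
\[
N=2dp\Lambda\eps^{-1}\log_2(n\Delta).
\]
We assume that $p,\Lambda,\eps$ are rational numbers with $N^{O(1)}$ bits. We also assume that $c$ can be evaluated on $G\times G$ with error $2^{-k}$ in time $(kN)^{O(1)}$, as is the case for $|x-y|^p/p$.

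\begin{theorem}\label{thm:backward}
Let $c$ be a cost of type $(p,\Lambda)$ and let $0<\eps<1$. There is a deterministic algorithm with running time $n^{1+o(1)}N^{O(d)}$ that computes a bijection $T:X\to Y$ with the following property. There is a function $e\in C^1(\R^d\times\R^d)$ with a continuous mixed derivative such that
\begin{equation}\label{eq:e}
0\le e(x,y)\le\eps|x-y|^p,\qquad\|D^2_{xy}e(x,y)\|\le\eps|x-y|^{p-2}\quad(x\ne y),
\end{equation}
and $T$ is the unique optimal map for $c+e$.
\end{theorem}

\begin{proof}
\emph{1. Parameters.} Let $R$ be the least integer with
\[
2^R\ge24\,\eps^{-1}d^2\ell^2\Lambda^2P^3\Delta\,n\,(d\Delta)^{\lceil p\rceil},
\]
and put
\[
\sigma=\frac{\eps}{12d^2\ell^2(R+1)},\qquad\gamma=\frac{\sigma}{\Lambda P^3\Delta}.
\]
Let $H$ be the least power of two with $22\Lambda d/H^2\le\sigma/4$. The numbers $P$, $\ell$, $R$, $1/\sigma$, $H$, and $\log(1/\gamma)$ are all bounded by $N^{O(1)}$.

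\smallskip
\noindent\emph{2. The algorithm.} Let $f_0=c$, and let $T_0$ be any bijection, for example the BSP map of \cite{NIO}. For $k=0,\dots,R-1$, set
\[
f_{k+1}=f_k+\sigma\rho_{T_k}.
\]
By Lemma \ref{lma:penalty}, $\|D^2_{xy}f_{k+1}\|\le(\Lambda+\eps)|x-y|^{p-2}$. We can therefore build the graph of Theorem \ref{thm:network} for $f_{k+1}$ and $T_k$.

Let $\zeta=\gamma/(8n(2L+1))$. Replace each edge length by an integer multiple of $\zeta$ that exceeds it by an amount in $[0,2\zeta]$. Give each source supply $1$, each sink demand $1$, and each edge capacity $n$, and compute an integral minimum-cost flow. Since the graph is acyclic, this flow splits into $n$ paths. They define a bijection $T_{k+1}:X\to Y$.

The output is $T=T_R$, and the perturbation is
\[
e=\sigma\sum_{k=0}^R\rho_{T_k}.
\]
The bounds \eqref{eq:e} follow from Lemma \ref{lma:penalty} and the choice of $\sigma$.

Each of the $R$ graphs has $nN^{O(d)}$ edges. Each rounded length is computed in time $N^{O(d)}$, and after division by $\zeta$ it is an integer with $N^{O(1)}$ bits. The total time is thus $n^{1+o(1)}N^{O(d)}$.

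\smallskip
\noindent\emph{3. The gap contracts.} Let
\[
g_k=f_k[T_k]-\min_Sf_k[S],
\]
where $S$ ranges over all bijections $X\to Y$. Fix $k<R$ and define
\[
F(t)=\min_S\big(f_k[S]+t\,\rho_{T_k}[S]\big).
\]
This function is concave. Since $\rho_{T_k}[T_k]=0$, we have $F(\sigma)\le f_k[T_k]$, and so $F(\sigma)-F(0)\le g_k$.

By the lower bound in \eqref{eq:network}, $f_{k+1}[T_{k+1}]$ is at most the cost of the computed flow. Any bijection $S$ gives a competing flow along shortest paths, and rounding adds at most $2\zeta n(2L+1)=\gamma/4$ to its cost. By the upper bound in \eqref{eq:network},
\[
f_{k+1}[T_{k+1}]\le\min_S\Big(f_{k+1}[S]+\frac\sigma4\rho_{T_k}[S]\Big)+\frac\gamma4=F\Big(\frac{5\sigma}4\Big)+\frac\gamma4.
\]
Since $\min_Sf_{k+1}[S]=F(\sigma)$, concavity gives
\[
g_{k+1}\le F\Big(\frac{5\sigma}4\Big)-F(\sigma)+\frac\gamma4\le\frac{F(\sigma)-F(0)}4+\frac\gamma4\le\frac{g_k}4+\frac\gamma4.
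\]
Initially $g_0\le n\Lambda(d\Delta)^p$, so the choice of $R$ yields $g_0/\gamma\le2^R(R+1)/2\le4^R/2$. Consequently,
\begin{equation}\label{eq:gap}
g_R\le4^{-R}g_0+\frac\gamma3<\gamma.
\end{equation}

\smallskip
\noindent\emph{4. Exact optimality.} Let $S\ne T$ be a bijection. We claim that $S(x)\notin\{x,T(x)\}$ for some $x$. Otherwise $S(x)=x$ at every point where $S$ and $T$ differ. At such a point $f_R(x,S(x))=0$ and $f_R(x,T(x))\ge c(x,T(x))\ge1/\Lambda\ge\gamma$. Then $f_R[T]-f_R[S]\ge\gamma$, which contradicts \eqref{eq:gap}.

By the claim and item 4 of Lemma \ref{lma:penalty}, $\sigma\rho_T[S]\ge\gamma$. Since $c+e=f_R+\sigma\rho_T$, we conclude that
\[
(c+e)[S]\ge f_R[T]-g_R+\gamma>f_R[T]=(c+e)[T].\qedhere
\]
\end{proof}

We can now prove the main result on no-collision maps. Recall $\kappa_p$ from \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $0<\eps<1$. There is a deterministic algorithm that, given $n$-point sets $X,Y\subset\{0,\dots,\Delta-1\}^d$, runs in time
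\[
n^{1+o(1)}\Big(\frac{d\log_2(n\Delta)}{\eps\,\kappa_p}\Big)^{O(d)}
\]
and computes a bijection $T:X\to Y$ that has margin $(1-\eps)\kappa_p$ and satisfies $C_p(T)\le(1+\eps)W_p$.
\end{theorem}

\begin{proof}
Put $\lambda_1=\min\{1,p-1\}$ and $\lambda_2=\max\{1,p-1\}$, so that $\lambda_1/(\lambda_1+\lambda_2)=\kappa_p^2$. Apply Theorem \ref{thm:backward} to $c(x,y)=|x-y|^p/p$, with $\Lambda=p$ and with $\eps\lambda_1$ in place of $\eps$. The running time is as stated, because $p$ and $1/\lambda_1$ are at most $\kappa_p^{-2}$.

By Proposition \ref{prp:stable}, $T$ has margin $\sqrt{1-\eps}\,\kappa_p\ge(1-\eps)\kappa_p$. For every bijection $S$,
\[
c[T]\le(c+e)[T]\le(c+e)[S]\le(1+p\eps)\,c[S]\le(1+\eps)^p\,c[S].
\]
Taking $p$-th roots gives the bound on the cost.
\end{proof}

\section{Further properties of uniformly half-space-preserving transportation maps}\label{sec:further}

We now examine how far Theorem \ref{thm:main} can be improved. We start with the constant in the margin.

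\begin{proposition}[Sharpness]\label{prp:sharp}
Let $d\ge2$.

\noindent 1. There are $\delta$-separated sets $X,Y$ such that every bijection brings two particles to distance $\delta/\sqrt2$. In particular, no margin larger than $\kappa_2$ can be guaranteed.

\noindent 2. If $1<p<\infty$ and $\kappa_p<\kappa\le1$, there are sets $X,Y$ for which the minimizer of $C_p$ does not have margin $\kappa$.
\end{proposition}

\begin{proof}
It suffices to work in the plane. For item 1, take $X=\{(\pm1,0)\}$, $Y=\{(0,\pm1)\}$, $\delta=2$, and $t=1/2$.

For item 2, choose $a\in(\kappa_p,\kappa)$ and $b=\sqrt{1-a^2}$. Let $u=(a,b)$ and $v=(a,-b)$ if $p\ge2$, and let $u=(b,a)$ and $v=(-b,a)$ if $p<2$. Take $X=\{0,u\}$ and $Y=\{y,y+v\}$ with $y=(M,0)$. By \eqref{eq:swap} with $e=0$, the value of $C_p^p/p$ for the map $0\mapsto y$, $u\mapsto y+v$ is smaller than that for the other map by
\[
M^{p-2}\big((p-1)u_1v_1+u_2v_2+o(1)\big)=M^{p-2}\big(p(a^2-\kappa_p^2)+o(1)\big),\qquad M\to\infty.
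\]
So this map is the unique minimizer for large $M$. The angle $\omega$ between $u$ and $v$ satisfies $\cos(\omega/2)=a<\kappa$.
\end{proof}

The costs $C_1$ and $C_\infty$ are natural for a swarm. The first is the total distance traveled, and the second determines the duration of the motion under a speed limit. Exact minimizers of these costs can have collisions, but near-minimizers with a positive margin can be found quickly.

\begin{corollary}\label{cor:endpoints}
Let $q\in\{1,\infty\}$, let $r\ge2$ be an integer, and let $0<\eps\le1/2$. In time $n^{1+o(1)}(dr\eps^{-1}\log_2(n\Delta))^{O(d)}$ one can compute a bijection $T$ with margin $(1-\eps)/\sqrt r$ and
\[
C_q(T)\le(1+\eps)\,n^{1/r}\,W_q.
\]
In particular, $r=1+\lceil\eps^{-1}\ln n\rceil$ gives cost $(1+O(\eps))W_q$ and margin $\Omega(\sqrt{\eps/\log n})$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $p=r$ if $q=\infty$, and with $p=r/(r-1)$ if $q=1$. In both cases $\kappa_p=1/\sqrt r$. For every bijection, we have $C_\infty\le C_p\le n^{1/r}C_\infty$ in the first case and $C_p\le C_1\le n^{1/r}C_p$ in the second.
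\end{proof}

For the total length, this trade-off is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:koch}
For every $0<\kappa\le1$ and every $n=4^m$, $m\ge1$, there are $n$-point sets $X,Y\subset\R^2$ such that every bijection $T:X\to Y$ with margin $\kappa$ satisfies
\[
C_1(T)\ge n^{\kappa^2/60000}\,W_1.
\]
\end{theorem}

Thus $\sqrt{\eps/\log n}$ is the right order for the margin that can be guaranteed together with a $(1+\eps)$-optimal total length. The proof, in the Appendix, uses a flat von Koch curve. Eppstein \cite{Eppstein} used a fractal of this kind to show that $\beta$-skeletons have large dilation. We do not know whether the analogue of Theorem \ref{thm:koch} holds for $C_\infty$.

Finally, we consider the factor $1-\eps$ in the margin. For $p=2$, removing it means computing a monotone bijection. One always exists, since any minimizer of $C_2$ is monotone. We show that finding one is hard even with no requirement on the cost.

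The \emph{maximum inner product} problem asks for $\max\{a\cdot b:a\in A,\ b\in B\}$, where $A,B\subset\Z^d$ have $n$ points each and the entries have $O(\log n)$ bits. The \emph{Orthogonal Vectors Hypothesis} (OVH) states that for every $\eta>0$ there is a constant $C$ with the following property: no $O(n^{2-\eta})$ algorithm decides whether two sets of $n$ Boolean vectors of dimension $C\log n$ contain an orthogonal pair. Saha, Xu, and Ye \cite[Theorem 1.2]{SXY} proved that, under OVH, maximum inner product requires $n^{2-o(1)}$ time in any dimension $d(n)\to\infty$ that is computable in $n^{o(1)}$ time.

\begin{theorem}\label{thm:hard}
Maximum inner product in dimension $d$ reduces to $O(\log(nd))$ computations of a bijection with margin $1/\sqrt2$ between $2n$-point subsets of $\Z^{d+1}$ with coordinates of size $(nd)^{O(1)}$. Hence, under OVH, computing such a bijection requires $n^{2-o(1)}$ time in any dimension $d(n)=O(\log n)$ that tends to infinity and is computable in $n^{o(1)}$ time.
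\end{theorem}

\begin{proof}
By binary search, it suffices to decide for an integer $k$ whether $a\cdot b\ge k$ for some $a\in A$ and $b\in B$. Put $\hat a=(2a,1)$ and $\hat b=(b,1-2k)$. The number $\hat a\cdot\hat b=2(a\cdot b-k)+1$ is odd, and it is positive exactly when $a\cdot b\ge k$.

Let $D\ge1$ be an integer bound for all $|\hat a|$ and $|\hat b|$, and let $M=3nD$. Define
\[
A'=\{M\hat a:a\in A\},\qquad B'=\{M\hat b:b\in B\},\qquad Z=\{(j,0,\dots,0):1\le j\le n\},
\]
and take $X=A'\cup Z$ and $Y=B'\cup Z$. The last coordinates show that both unions are disjoint. For $z,z'\in Z$,
\[
\big|(M\hat a-z)\cdot(M\hat b-z')-M^2\,\hat a\cdot\hat b\big|\le2MDn+n^2<M^2.
\]
Therefore $(M\hat a-z)\cdot(M\hat b-z')$ is nonzero and has the sign of $\hat a\cdot\hat b$.

Let $T:X\to Y$ be monotone. Suppose first that $T(M\hat a)=M\hat b$ for some $a,b$. Then $T(Z)\ne B'$, so $T(z)=z'$ for some $z,z'\in Z$. Monotonicity gives $(M\hat a-z)\cdot(M\hat b-z')\ge0$, and hence $a\cdot b\ge k$.

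Otherwise $T(A')=Z$ and $T(Z)=B'$. Given any $a,b$, put $z'=T(M\hat a)$ and $z=T^{-1}(M\hat b)$. Monotonicity now gives $(M\hat a-z)\cdot(z'-M\hat b)\ge0$, and hence $a\cdot b<k$. In both cases the answer can be read off from $T$.
\end{proof}

For instance, let $d=\lceil\log\log n\rceil$. Then a map with margin $(1-1/\log n)/\sqrt2$ can be found in time $n^{1+o(1)}$ by Theorem \ref{thm:main}, while margin $1/\sqrt2$ requires time $n^{2-o(1)}$ under OVH. For the same reason, under OVH the perturbation $e$ cannot be removed from Theorem \ref{thm:backward}.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:network}]
Write $H=2^h$ and $K=2PH$. For $x\in G$ and $0\le i\le L$, let $x^{(i)}=2^i\lfloor2^{-i}x\rfloor$, with the floor taken in each coordinate. Then $x^{(0)}=x$, $x^{(L)}=0$, and $(x^{(i)})^{(i+1)}=x^{(i+1)}$. Since $K$ is an integer,
\begin{equation}\label{eq:floor}
|x-\xi|_\infty\le K2^i\quad\Longrightarrow\quad|x^{(i)}-\xi^{(i)}|_\infty\le K2^i.
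\end{equation}

\smallskip
\noindent\emph{1. The graph.} Let
\[
\Gamma=\{(\xi,T(\xi)):\xi\in X\}\cup\{(\xi,\xi):\xi\in X\cup Y\}.
\]
A cell $(i,j,a,b)$ with $0\le i,j\le L$ and $a,b\in G$ is a \emph{vertex} if there is a pair $(\xi,\eta)\in\Gamma$ with
\[
|a-\xi^{(i)}|_\infty\le K2^i,\qquad|b-\eta^{(j)}|_\infty\le K2^j.
\]
There are at most $3n(L+1)^2(2K+1)^{2d}$ vertices. The diagonal pairs in $\Gamma$ show that $(0,L,x,0)$ is a vertex for every $x\in X$, and that $(L,j,0,y^{(j)})$ is a vertex for every $y\in Y$ and every $j$.

The sink of $y$ is the vertex $(L,0,0,y)$. The source of $x$ is an additional node, joined to $(0,L,x,0)$ by an edge of length $f(x,0)$. Between vertices we put two kinds of edges.

\smallskip
\noindent a) A \emph{coarsening} edge goes from $(i,j,a,b)$ to $(i+1,j,a^{(i+1)},b)$ and has length $0$.

\noindent b) A \emph{refining} edge goes from $(i,j+1,a,b^{(j+1)})$ to $(i,j,a,b)$. It is included only if $i=0$ or the cell $(i,j,a,b)$ is remote. Its length is
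\[
f(a,b)-f(a,b^{(j+1)})+\tau,\qquad\tau=\begin{cases}0,&i=0,\\3\Lambda d\,2^{i+j}|a-b|^{p-2},&i\ge1.\end{cases}
\]
We call $\tau$ the \emph{toll} of the edge.

\smallskip
Each of these edges increases $i-j$ by one. Hence the graph is acyclic, and every path from a source to a sink has $2L+1$ edges. A vertex has at most one outgoing coarsening edge and at most one incoming refining edge. This gives the bound on the number of edges. The graph is listed by enumerating the vertices around each pair of $\Gamma$ and sorting them.

\smallskip
\noindent\emph{2. The length of a path.} Consider any path from the source of $x$ to the sink of $y$. Following it forward from the source and backward from the sink, we see that all its vertices have the form
\[
V(i,j)=(i,j,x^{(i)},y^{(j)}).
\]
For each $j=0,\dots,L-1$, the path contains exactly one refining edge $V(i_j,j+1)\to V(i_j,j)$. Let $\tau_j$ be its toll. The length of the path is
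\[
f(x,0)+\sum_{j=0}^{L-1}\Big(f(x^{(i_j)},y^{(j)})-f(x^{(i_j)},y^{(j+1)})+\tau_j\Big),
\]
whereas
\[
f(x,y)=f(x,0)+\sum_{j=0}^{L-1}\Big(f(x,y^{(j)})-f(x,y^{(j+1)})\Big).
\]

We compare the $j$-th terms. They are equal if $i_j=0$. Otherwise, put $a=x^{(i_j)}$, $b=y^{(j)}$, and $b'=y^{(j+1)}$. The cell $(i_j,j,a,b)$ is remote, $|x-a|\le\sqrt d\,2^{i_j}$, and $|b'-b|\le\sqrt d\,2^j$. So the product of segments $[a,x]\times[b',b]$ avoids the diagonal, and \eqref{eq:compare} holds on it. Integrating the mixed derivative over this product gives
\[
|f(a,b)-f(a,b')-f(x,b)+f(x,b')|\le d\,2^{i_j+j}\cdot2\Lambda\cdot\frac43|a-b|^{p-2}\le\tau_j.
\]
Summing over $j$, we find that
\begin{equation}\label{eq:path}
f(x,y)\le\text{length of the path}\le f(x,y)+2\sum_{j=0}^{L-1}\tau_j.
\end{equation}
This proves the lower bound in \eqref{eq:network}.

\smallskip
\noindent\emph{3. A path with small tolls.} Fix $x\in X$ and $y\in Y$. By \eqref{eq:floor}, if $V(i,j)$ is a vertex, then so is $V(i',j')$ whenever $i\le i'\le L$ and $j\le j'\le L$. Now let $i_j$ be the least $i$ for which $V(i,j)$ is a vertex. It exists because $V(L,j)$ is a vertex, and
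\[
0=i_L\le i_{L-1}\le\dots\le i_0\le L.
\]
Start from the source and move to $V(0,L)$. For $j=L-1,\dots,0$, coarsen from $V(i_{j+1},j+1)$ to $V(i_j,j+1)$ and then refine to $V(i_j,j)$. Finally, coarsen from $V(i_0,0)$ to $V(L,0)$. All the cells visited are vertices. It remains to check that the refining edges are present and to bound their tolls.

There is nothing to check when $i_j=0$. Suppose that $i_j\ge1$, and put $i=i_j-1$ and $m=\max\{i,j\}$. The cell $V(i,j)$ is not a vertex, so \eqref{eq:floor} shows that
\begin{equation}\label{eq:far}
|x-\xi|_\infty>K2^i\quad\text{or}\quad|y-\eta|_\infty>K2^j\qquad\text{for every }(\xi,\eta)\in\Gamma.
\end{equation}
Taking $(\xi,\eta)=(x,x)$ and $(\xi,\eta)=(y,y)$, we get
\begin{equation}\label{eq:offdiag}
|x-y|_\infty>K2^m.
\end{equation}
Since $K\ge4P$ and $P\ge8\sqrt d$, it follows that
\[
|x^{(i+1)}-y^{(j)}|\ge(K-3\sqrt d)\,2^m\ge P\,2^{m+1}.
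\]
Thus $V(i_j,j)$ is remote, and the refining edge is present. By \eqref{eq:compare}, its toll satisfies
\begin{equation}\label{eq:toll}
\tau_j\le3\Lambda d\,2^{i+1+j}\cdot\frac43|x-y|^{p-2}=8\Lambda d\,2^{i+j}|x-y|^{p-2}.
\end{equation}

We charge this toll to the penalty at levels $(i+h,j+h)$. These are indeed levels, because \eqref{eq:offdiag} gives $2^{m+h}<2^L$. Consider any cell $(i+h,j+h,a,b)$ with $\varphi_{i+h,a}(x)\,\varphi_{j+h,b}(y)>0$. It is remote, since by \eqref{eq:offdiag}
\[
|a-b|\ge(2P-2\sqrt d)\,2^{m+h}\ge P\,2^{m+h}.
\]
It is also empty. Otherwise some $\xi\in X$ would satisfy
\[
|x-\xi|_\infty<2H2^i\le K2^i,\qquad|y-T(\xi)|_\infty<2H2^j\le K2^j,
\]
contrary to \eqref{eq:far}. Hence every such cell occurs in the sum defining $\rho_T^{i+h,j+h}$, and \eqref{eq:compare} and \eqref{eq:unity} give
\[
\rho_T^{i+h,j+h}(x,y)\ge\frac34\,H^2\,2^{i+j}|x-y|^{p-2}.
\]
Combining this with \eqref{eq:toll}, we obtain
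\[
2\tau_j\le\frac{64}3\,\frac{\Lambda d}{H^2}\,\rho_T^{i+h,j+h}(x,y).
\]
Different values of $j$ are charged to different terms of $\rho_T$. Therefore $2\sum_j\tau_j\le22\Lambda dH^{-2}\rho_T(x,y)$, and the upper bound in \eqref{eq:network} follows from \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:koch}]
Identify $\R^2$ with $\mathbb C$ and put $\theta=\kappa/101$. For an integer $k\ge0$, let $\chi(k)$ be the number of digits $1$ minus the number of digits $2$ in the base-$4$ expansion of $k$. Define
\[
w_k=\exp(\mathrm i\theta\chi(k)),\qquad z_k=\sum_{j=0}^{k-1}w_j,\qquad X=\{z_0,\dots,z_{n-1}\},\qquad Y=\{z_1,\dots,z_n\}.
\]
We show that no bijection other than $z_k\mapsto z_{k+1}$ can have margin $\kappa$.

\smallskip
\noindent\emph{1. The curve is flat at every scale.} Let $\lambda=w_0+w_1+w_2+w_3=4\cos^2(\theta/2)$, and note that $\lambda\ge3$. For $0\le r\le m$, let $Z_r:[0,n]\to\mathbb C$ be the piecewise affine function that interpolates $k\mapsto z_k$ at the multiples of $4^r$. Since $w_{4^rk+j}=w_kw_j$ for $0\le j<4^r$, we have
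\[
Z_r'=(\lambda/4)^rw_k\quad\text{on }\big(4^rk,\,4^r(k+1)\big).
\]

For $j=0,1,2,3$ we have $|w_j-\lambda/4|\le\theta$. Hence $|Z_r'-Z'_{r-1}|\le\theta(\lambda/4)^{r-1}$ for $r\geq1$. The two functions agree at the multiples of $4^r$, so $|Z_r-Z_{r-1}|\le2\theta\lambda^{r-1}$. Summing and using $\lambda\ge3$, we get $|Z_r-Z_0|\le\theta\lambda^r$.

Passing from $k$ to $k+1$ turns some digits $3$ into $0$ and raises one other digit by one. Therefore $|w_{k+1}-w_k|\le2\theta$. An interval $J\subset[0,n]$ of length at most $4^r$ is covered by at most two consecutive intervals on which $Z_r$ is affine. Let $w$ be the slope of $Z_r$ on the first of them, so that $\lambda^r=4^r|w|$. Then
\begin{equation}\label{eq:flat}
|z_a-z_b-(a-b)w|\le2\theta|w|\big(|a-b|+4^r\big)\qquad\text{for all integers }a,b\in J.
\end{equation}
For $a\ne b$ we may choose $r$ with $|a-b|\le4^r<4|a-b|$. Since $10\theta<1$, inequality \eqref{eq:flat} then shows that $z_a\ne z_b$. So $X$ and $Y$ have $n$ points each.

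\smallskip
\noindent\emph{2. A large inversion.} Write $T(z_k)=z_{\pi(k)+1}$, where $\pi$ is a permutation of $\{0,\dots,n-1\}$. Suppose that $D=\max_k|\pi(k)-k|$ is at least $1$. We claim that there are $k<l$ with
\begin{equation}\label{eq:inversion}
l-k\ge D/2,\qquad\pi(k)-\pi(l)\ge D/2.
\end{equation}
The claim is unchanged when $\pi$ is replaced by $\pi^{-1}$, so we may assume that $\pi(k)=k+D$ for some $k$. Put $D'=\lceil D/2\rceil$. The set $\{l:\pi(l)\le k+D-D'\}$ has $k+D-D'+1\ge k+D'$ elements and does not contain $k$. It is therefore not contained in $\{0,\dots,k+D'-1\}$, which proves the claim.

\smallskip
\noindent\emph{3. The inversion destroys the margin.} Take $k,l$ as in \eqref{eq:inversion}. We have $l\le\pi(l)+D<\pi(k)+D\le k+2D$ and $\pi(l)\ge l-D>k-D$. Thus the indices $k$, $l$, $\pi(k)+1$, $\pi(l)+1$ all lie in
\[
J=[k-D,k+2D]\cap[0,n].
\]
Let $r$ be the least integer with $4^r\ge\min\{3D,n\}$. Then $r\le m$ and $4^r\le12D$. By \eqref{eq:flat} and \eqref{eq:inversion},
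\[
u=z_l-z_k=(l-k)(w+\eta),\qquad v=T(z_l)-T(z_k)=-(\pi(k)-\pi(l))(w+\eta'),
\]
where $|\eta|,|\eta'|\le50\theta|w|\le|w|/2$. Choose $t\in(0,1)$ with $(1-t)(l-k)=t(\pi(k)-\pi(l))$. Then
\[
\frac{|(1-t)u+tv|}{(1-t)|u|+t|v|}=\frac{|\eta-\eta'|}{|w+\eta|+|w+\eta'|}\le100\theta<\kappa.
\]
So $T$ does not have margin $\kappa$.

\smallskip
\noindent\emph{4. The costs.} If $T$ has margin $\kappa$, then $\pi$ is the identity and $C_1(T)=n$. On the other hand, consider the bijection that sends $z_0$ to $z_n$ and fixes all other points. It shows that
\[
W_1\le\lambda^m=n\cos^{2m}(\theta/2)\le n\exp(-m\theta^2/4).
\]
Since $m=\ln n/\ln4$ and $4\cdot101^2\ln4<60000$, the theorem follows.
\end{proof}

\end{document}
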